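\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\bR{\mathbb R}
\def\prox{\mathrm{prox}}
\def\dist{\mathrm{dist}}
\def\spn{\mathrm{span}}

\title{Iteration Complexity of Accelerated Forward-Backward Algorithm on Convex Piecewise Linear-Quadratic Models:\\ A Polylogarithmic Bound That Is Sharp for a Segment of Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Li and Zhang analyzed the accelerated forward-backward algorithm (AFBA) with the generalized Nesterov momentum scheme $t_k=ak^\omega+b$, $\omega\in(0,1]$, and applied it to the smoothed hinge loss $\ell_1$-support vector machine (SVM). We study the number $N(\varepsilon)$ of iterations that AFBA needs on such a model until the function value error first falls to $\varepsilon$. Let $\ell=\log(1/\varepsilon)$. For each convex piecewise linear-quadratic model whose set of minimizers has dimension $d\geq1$, and each step size at most $1/L$, we prove that $N(\varepsilon)=O(\ell^{d+1}/\log\ell)$ for all these schemes and for FISTA. Our main result is a lower bound. For each scheme we construct an SVM instance with nine samples and a segment of minimizers, together with an initial vector, on which AFBA with step size $1/L$ needs on the order of $\ell^2/\log\ell$ iterations if $\omega\geq\frac12$ or the scheme is that of FISTA, and $(1+o(1))\left(a(1-\omega)\ell/2\right)^{1/(1-\omega)}$ iterations if $\omega<\frac12$. The first count is the exact worst-case order for $d=1$. The second is the exact worst case, including the constant, over all convex piecewise linear-quadratic models. In particular, even the best iterate need not converge linearly.
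\end{abstract}

\section{Introduction}
This paper is concerned with momentum algorithms for the two-term model
\begin{equation}\label{model}
\min_{x\in\bR^n}\{F(x):=f(x)+g(x)\},
\end{equation}
where $f$ is convex with an $L$-Lipschitz continuous gradient, $g$ is proper, lower-semicontinuous and convex, and the set $S$ of minimizers is nonempty. In several of the main applications, both terms are piecewise linear-quadratic (PLQ). Two examples are LASSO regression and the smoothed hinge loss $\ell_1$-support vector machine (SHL-$\ell_1$-SVM).

The forward-backward algorithm with Nesterov's momentum \cite{Nes83}, known as FISTA, has an $O(1/k^2)$ convergence rate in function value \cite{BT}. With the momentum of Chambolle and Dossal \cite{CD}, the rate is $o(1/k^2)$ \cite{AP}. Lin, Li and Zhang \cite{LLZ} studied the accelerated forward-backward algorithm (AFBA) with the generalized Nesterov (GN) scheme $t_k=ak^\omega+b$. They proved an $o(1/k^{2\omega})$ rate for $\omega\in(0,1]$, with $a<\frac12$ when $\omega=1$, and used the algorithm to solve the SHL-$\ell_1$-SVM model. On general convex problems, the analysis of Attouch and Cabot \cite{AC} gives the faster rate $o(1/k^{1+\omega})$ for momentum of this type with $\omega<1$. For the Chambolle--Dossal scheme, the little-$o$ admits no universal quantitative improvement \cite{Yang}.

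More can be expected on PLQ models, because they satisfy a local error bound. Under that condition, convergence is linear if the momentum parameters stay bounded away from one, in particular if there is no momentum \cite{WCP}. When the parameters tend to one, linear convergence is known under strong convexity \cite{LSY}, and locally under uniqueness and nondegeneracy assumptions \cite{LFP,TBZ}. The closest work that needs no such assumption is by Liu, Wang and Liu \cite{LWL}. Under the error bound and for step sizes below $1/L$, they obtained the rate $o(k^{-6})$ for FISTA, the rate $o(k^{-2-2/a})$ for the Chambolle--Dossal scheme, and a rate faster than every power of $1/k$ for schemes with $\omega<1$. Polynomial rates under quadratic growth are also proved in \cite{ADLR}, where a logarithmic iteration count is reached by tuning the momentum to the target accuracy.

In this work, we fix the scheme and study the first index $N(\varepsilon)$ at which the function value error is at most $\varepsilon$. Let $\ell:=\log(1/\varepsilon)$ and $d:=\dim S$. For FISTA on general PLQ models, the best upper bound on $N(\varepsilon)$ that we know of in the literature is a power of $1/\varepsilon$, and we know of no lower bound of larger order than $\ell$. We shall prove the following bounds as $\varepsilon\to0$.
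\begin{center}
\renewcommand\arraystretch{1.6}
\begin{tabular}{|c|c|c|}
\hline
Scheme & Upper bound, each PLQ model with $d\geq1$ & Lower bound, one SVM with $d=1$\\
\hline
$0<\omega<\frac12$ & $(1+o(1))\big(\frac{a(1-\omega)}{2}\ell\big)^{1/(1-\omega)}$ & $(1-o(1))\big(\frac{a(1-\omega)}{2}\ell\big)^{1/(1-\omega)}$\\
\hline
$\frac12\leq\omega\leq1$, FISTA & $O(\ell^{d+1}/\log\ell)$ & $\Omega(\ell^{2}/\log\ell)$\\
\hline
\end{tabular}
\end{center}
The upper bounds hold for all step sizes up to $1/L$. The lower bounds use the step size $1/L$, and the instance and the initial vector depend on the scheme. The upper bound in the first row comes essentially from the energy estimate of \cite{LWL}. The other three entries are our contribution.

The lower bounds rest on an estimate that holds at \emph{every} iterate, so no stopping rule can avoid them. They also show that at high accuracy each scheme with $\omega<\frac12$ has a smaller worst-case order on the SVM model than each scheme with $\omega\geq\frac12$, although the rates in \cite{LLZ} improve with $\omega$. For $\omega\geq\frac12$ and $d\geq2$, our bounds do not match.

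The paper has five sections. Section \ref{sec_AFBA} recalls the algorithm and the momentum schemes. We prove the upper bounds in section \ref{sec_upper} and construct the SVM instance in section \ref{sec_lower}. Section \ref{sec_conclusion} concludes.

\section{Accelerated forward-backward algorithm}\label{sec_AFBA}
In this section, we fix the notation and collect some standard facts. Let $\beta\in(0,1/L]$ and $T:=\prox_{\beta g}\circ(\mathcal I-\beta\nabla f)$, where $\mathcal I$ is the identity. The operator $T$ is nonexpansive and its set of fixed points is $S$ \cite{BC}. Given $x^0,x^1\in\bR^n$, AFBA reads
\begin{equation}\label{alg}
y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=Ty^k,\qquad k\geq1.
\end{equation}
The schemes of interest have the form $\theta_k=(t_{k-1}-1)/t_k$. Nesterov's scheme, which gives FISTA, is
\begin{equation}\label{Nesterov}
t_0=1,\qquad t_k=\tfrac12\Big(1+\sqrt{1+4t_{k-1}^2}\Big).
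\end{equation}
The GN scheme is
\begin{equation}\label{GN}
t_k=ak^\omega+b,\qquad \omega\in(0,1],\quad a>0,
\end{equation}
where $b$ is any real number such that $t_k\neq0$ for all $k\geq1$. The Chambolle--Dossal scheme is the case $\omega=b=1$, $a<\frac12$. We set
\[
\eta_k:=F(x^k)-\min F,\qquad N(\varepsilon):=\min\{k\geq1:\eta_k\leq\varepsilon\}.
\]

A convex function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. We call model \eqref{model} PLQ if both $f$ and $g$ are. Then $\nabla f$ and $\prox_{\beta g}$ are piecewise affine \cite[Proposition 12.30]{RW}. Hence $\bR^n$ is a finite union of polyhedra, called \emph{pieces}, on each of which $T$ is affine. The set $S$ is convex and is a finite union of polyhedra, so it is a polyhedron.

If $\phi$ is convex with a $1$-Lipschitz continuous gradient, then so is $\frac12\|\cdot\|^2-\phi$, and
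\begin{equation}\label{cocoercive}
\phi(x)\geq\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2
\end{equation}
for all $x,y$; see \cite[Theorem 18.15]{BC}.

We write $\Pi_W$ for the orthogonal projection onto a subspace $W$, and $t_+:=\max(t,0)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, the step size, the scheme and the initial vectors, but not on $\varepsilon$ or on iteration indices.

\section{Iteration complexity analysis}\label{sec_upper}
In this section, model \eqref{model} is PLQ and the initial vectors are arbitrary. We first state the theorem to be proved.

\begin{theorem}\label{thm_upper}
Suppose that model \eqref{model} is PLQ, $\beta\in(0,1/L]$, and $\{\theta_k\}$ is given by \eqref{Nesterov} or \eqref{GN}. Then the following hold as $\varepsilon\to0$:
\begin{itemize}
\item[$(i)$] $N(\varepsilon)=O(\ell)$ if $d=0$, and $N(\varepsilon)=O(\ell^{d+1}/\log\ell)$ if $d\geq1$,
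\item[$(ii)$] $N(\varepsilon)\leq(1+o(1))\big(\frac{a(1-\omega)}{2}\ell\big)^{1/(1-\omega)}$ for scheme \eqref{GN} with $\omega<1$.
\end{itemize}
\end{theorem}

The proof is given at the end of the section. It goes through a more general result, for sequences $\{\theta_k\}\subset\bR$ that satisfy the following \emph{Damping-Condition}:
\begin{itemize}
\item[$(i)$] $\lim_{k\to\infty}\theta_k=1$, and there exists $K_0\geq1$ such that $\frac12\leq\theta_k\leq1$ for all $k\geq K_0$.
\item[$(ii)$] $\sum_k\pi_k<+\infty$, where $\pi_k:=\prod_{j=K_0}^k\theta_j$ and an empty product equals one.
\end{itemize}

Replacing $(f,g)$ by $(\beta f,\beta g)$ leaves the iterates unchanged and multiplies $\eta_k$ by a constant. We therefore assume in this section that $\beta=1$ and that $\nabla f$ is $1$-Lipschitz continuous. Let
\[
G:=\mathcal I-T,\qquad G^k:=Gy^k,\qquad v^k:=x^k-x^{k-1},\qquad\mbox{so that}\quad v^{k+1}=\theta_kv^k-G^k.
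\]
We write $S=\{x:h_l(x)\leq0\mbox{ for all }l\in I\}$, where $I$ is finite and each $h_l$ is affine with a unit gradient $u_l$. The subspace $W_*:=(S-S)^\perp$ has dimension $n-d$.

The first lemma says that a small residual is a combination of the normals of nearly active constraints.

\begin{lemma}\label{lem_structure}
There exist $\delta_0,C>0$ with the following property. To each $y$ with $\|Gy\|\leq\delta_0$ we can assign a set $I(y)\subset I$ such that, with $W(y):=\spn\{u_l:l\in I(y)\}$,
\begin{itemize}
\item[$(i)$] $\dist(y,S)\leq C\|Gy\|$, and $|h_l(y)|\leq C\|Gy\|$ for all $l\in I(y)$,
\item[$(ii)$] $Gy\in W(y)$ and $W_*\subset W(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
If a piece $P$ does not meet $S$, then $G(P)$ is a polyhedron not containing the origin, so it has a positive distance from the origin. Hence, for small $\delta_0$, the vector $y$ lies in a piece $P$ that meets $S$. Let $I(y)$ be the set of those $l$ for which $h_l$ vanishes on $P\cap S$. Hoffman's error bound \cite{Hoffman} for the linear system $P\cap S=\{x\in P:Gx=0\}$ gives $\dist(y,P\cap S)\leq C\|Gy\|$. This proves Item $(i)$.

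By averaging, we find $z\in P\cap S$ with $h_l(z)<0$ for all $l\notin I(y)$. If $u\perp W(y)$ is short enough, then $z\pm u\in S$. This shows that $W(y)^\perp\subset W_*^\perp$. Moreover, $G$ is monotone, and $G(z+t(y-z))=tGy$ for $t\in(0,1]$. Therefore
\[
\langle tGy,\ t(y-z)\mp u\rangle\geq0.
\]
Dividing by $t$ and letting $t\to0$ gives $\langle Gy,u\rangle=0$, which proves Item $(ii)$.
\end{proof}

We next establish an energy inequality. For $W=\bR^n$ and step sizes below $1/L$, it is essentially the estimate behind Theorem 2.2 of \cite{LWL}. We need it for subspaces and for the step size $1/L$.

\begin{proposition}\label{prop_energy}
Suppose that Damping-Condition holds. Then there exist $\mu>0$, $K\geq K_0$ and $x^*\in S$ such that, with $E_k(W):=(1+\mu)\eta_k+\frac12\|\Pi_Wv^k\|^2$, the following facts hold for all $k\geq K$:
\begin{itemize}
\item[$(i)$] $\|G^k\|\leq\delta_0$, so that $W_k:=W(y^k)$ is defined, and $\eta_{k+1}\leq C\|G^k\|^2$,
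\item[$(ii)$] $E_{k+1}(W)+\frac{\mu}{16}\|G^k\|^2\leq\theta_k^2E_k(W)<+\infty$ for every subspace $W$ containing $G^k$,
\item[$(iii)$] $\eta_{k+1}\leq C\pi_k^2$ and $\|\Pi_{W_k}(y^k-x^*)\|\leq C\|G^k\|$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $k\geq2$, write $x,y,z$ for $x^k,y^k,x^{k+1}$, and put $\phi:=\frac12\|\cdot\|^2-f$. Define
\[
s:=\nabla\phi(y)-\nabla\phi(z),\qquad s':=\nabla f(y)-\nabla f(x),\qquad D_k:=\tfrac12\|s\|^2+\tfrac12\|s'\|^2.
\]
Since $G^k-\nabla f(y)\in\partial g(z)$, we have $s\in\partial F(z)$. Applying \eqref{cocoercive} to $\phi$ and to $f$, and using the convexity of $g$, we get
\begin{align*}
f(z)&\leq f(y)+\langle\nabla f(y),z-y\rangle+\tfrac12\|G^k\|^2-\tfrac12\|s\|^2,\\
f(y)&\leq f(x)+\langle\nabla f(y),y-x\rangle-\tfrac12\|s'\|^2,\\
g(z)&\leq g(x)+\langle G^k-\nabla f(y),z-x\rangle.
\end{align*}
Their sum is $\eta_{k+1}+D_k\leq\eta_k+\langle G^k,v^{k+1}\rangle+\frac12\|G^k\|^2$. If $G^k\in W$, the identity $v^{k+1}+G^k=\theta_kv^k$ turns this into
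\begin{equation}\label{basic_energy}
\eta_{k+1}+\tfrac12\|\Pi_Wv^{k+1}\|^2+D_k\leq\eta_k+\tfrac12\theta_k^2\|\Pi_Wv^k\|^2.
\end{equation}
Taking $W=\bR^n$ shows that $D_k\to0$.

We have $z=\prox_g(z-\nabla f(z)+s)$, and hence $\|Gz\|\leq\|s\|$. For large $k$, Lemma \ref{lem_structure} gives
\[
\eta_{k+1}\leq\|s\|\,\dist(z,S)\leq C\|s\|^2.
\]
Thus $\eta_{k+1}\leq CD_k$. Since $\|s\|\leq\|G^k\|$, we also have $\eta_{k+1}\leq C\|G^k\|^2$.

For $\hat x\in S$, inequality \eqref{cocoercive} and the inclusion $-\nabla f(\hat x)\in\partial g(\hat x)$ give $\|\nabla f(x^j)-\nabla f(\hat x)\|^2\leq2\eta_j$. As $G^k=s+s'+\nabla f(x)-\nabla f(z)$, it follows that
\[
\|G^k\|^2\leq8(D_k+\eta_k+\eta_{k+1}).
\]
Hence $G^k\to0$, and Fact $(i)$ holds. For a small fixed $\mu>0$ and all large $k$, the same estimates yield
\[
\mu\eta_{k+1}+\tfrac{\mu}{16}\|G^k\|^2\leq D_k+\tfrac\mu2\eta_k.
\]
Adding this to \eqref{basic_energy} proves Fact $(ii)$, because $1+\frac\mu2\leq\theta_k^2(1+\mu)$ for large $k$.

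Fact $(ii)$ implies $E_{k+1}(\bR^n)\leq C\pi_k^2$. Thus $\eta_{k+1}\leq C\pi_k^2$ and $\sum_k\|v^k\|<+\infty$. The sequences $\{x^k\}$ and $\{y^k\}$ therefore have a common limit $x^*$, and $Gx^*=0$. By Item $(i)$ of Lemma \ref{lem_structure}, an index $l$ with $h_l(x^*)<0$ belongs to $I(y^k)$ for only finitely many $k$. For large $k$ and $l\in I(y^k)$, we thus have $|\langle u_l,y^k-x^*\rangle|=|h_l(y^k)|\leq C\|G^k\|$. Since $I$ has finitely many subsets, there is one constant $C$ such that
\begin{equation}\label{norm_equiv}
\|\Pi_{\spn\{u_l:\,l\in I'\}}v\|\leq C\sum_{l\in I'}|\langle u_l,v\rangle|\quad\mbox{for all }I'\subset I,\ v\in\bR^n.
\end{equation}
This proves Fact $(iii)$.
\end{proof}

For an interval $J$ of integers not less than $K$, we set $W_J:=\sum_{k\in J}W_k$. The energy in a subspace loses a fixed fraction of its value once the nearly active normals have spanned that subspace, however long this takes. The proof follows the growth of the span, in the spirit of the induction on dimension in the perceptron boundedness theorem \cite{BL}.

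\begin{lemma}\label{lem_block}
Suppose that Damping-Condition holds. There exists $q\in(0,1)$ such that, whenever $K<i\leq j$ and $W_{[i,j]}=W_{[i-1,j+1]}=:W$, we have $E_{j+2}(W)\leq qE_{i-1}(W)$.
\end{lemma}
\begin{proof}
Let $\gamma:=\max\{\|G^k\|:i-1\leq k\leq j+1\}$. By Lemma \ref{lem_structure} and the relation $x^{k+1}=y^k-G^k$, the points $x^i,\ldots,x^{j+2}$ lie within $C\gamma$ of $S$. Hence every $h_l$ is at most $C\gamma$ at these points. If $k\in[i,j]$ and $l\in I(y^k)$, we also have $h_l(x^{k+1})\geq-C\gamma$. Taking differences gives
\[
\langle u_l,v^{k+1}\rangle\geq-C\gamma,\qquad\langle u_l,v^{k+2}\rangle\leq C\gamma.
\]
Since $\theta_{k+1}v^{k+1}=v^{k+2}+G^{k+1}$ and $\theta_{k+1}\geq\frac12$, we obtain $|\langle u_l,v^{k+1}\rangle|\leq C\gamma$. By \eqref{norm_equiv} and Fact $(i)$ of Proposition \ref{prop_energy},
\begin{equation}\label{normal_velocity}
\|\Pi_{W_k}v^{k+1}\|\leq C\gamma,\qquad\eta_{k+1}\leq C\gamma^2,\qquad k\in[i,j].
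\end{equation}

Put $U_k:=W_{[i,k]}$ and $e_k:=E_{k+1}(U_k)$. Then $e_i\leq C\gamma^2$. Let $i<k\leq j$. If $U_k=U_{k-1}$, Fact $(ii)$ of Proposition \ref{prop_energy} gives $e_k\leq e_{k-1}$. Otherwise, \eqref{norm_equiv} and \eqref{normal_velocity} give
\[
\|\Pi_{U_k}v^{k+1}\|\leq C\big(\|\Pi_{U_{k-1}}v^{k+1}\|+\|\Pi_{W_k}v^{k+1}\|\big)\leq C\big(\|\Pi_{U_{k-1}}v^k\|+\gamma\big),
\]
so that $e_k\leq C(e_{k-1}+\gamma^2)$. The second case occurs at most $d$ times, and hence $e_j\leq C\gamma^2$. Using Fact $(ii)$ for $k=i-1,\ldots,j+1$, we conclude that
\[
E_{j+2}(W)\leq e_j\leq C\gamma^2\leq C'\big(E_{i-1}(W)-E_{j+2}(W)\big).
\]
The result follows with $q=C'/(1+C')$.
\end{proof}

If only one direction outside $W_*$ is involved, a long wait between two contacts with the boundary forces a larger loss.

\begin{lemma}\label{lem_gap}
Suppose that Damping-Condition holds. Let $W=W_*\oplus\bR u$, where $u\perp W_*$ is a unit vector. If $k\geq K$, $m\geq1$, $W_k=W_{k+m}=W$, and $W_j=W_*$ for $k<j<k+m$, then $E_{k+m}(W)\leq Cm^{-2}E_k(W)$.
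\end{lemma}
\begin{proof}
For $k<j<k+m$ we have $\langle u,v^{j+1}\rangle=\theta_j\langle u,v^j\rangle$. Hence
\[
\langle u,y^{k+m}-x^{k+1}\rangle=\sum_{j=k+1}^{k+m}\theta_j\langle u,v^j\rangle.
\]
The $m$ terms on the right have the same sign, and each has modulus at least $\frac12|\langle u,v^{k+m}\rangle|$. By Facts $(ii)$ and $(iii)$ of Proposition \ref{prop_energy}, the modulus of the left-hand side is at most $C(\|G^k\|+\|G^{k+m}\|)\leq CE_k(W)^{1/2}$. Thus $\langle u,v^{k+m}\rangle^2\leq Cm^{-2}E_k(W)$. In addition, applying Lemma \ref{lem_block} to disjoint triples of consecutive indices in $[k+1,k+m-1]$ gives
\[
E_{k+m}(W_*)\leq q^{\lfloor(m-1)/3\rfloor}E_{k+1}(W_*)\leq Cm^{-2}E_k(W).
\]
Since $E_{k+m}(W)=E_{k+m}(W_*)+\frac12\langle u,v^{k+m}\rangle^2$, the proof is complete.
\end{proof}

We can now count the iterations.

\begin{theorem}\label{thm_upper_general}
Suppose that model \eqref{model} is PLQ, $\beta\in(0,1/L]$, and Damping-Condition holds. Then $N(\varepsilon)=O(\ell)$ if $d=0$, and $N(\varepsilon)=O(\ell^{d+1}/\log\ell)$ if $d\geq1$.
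\end{theorem}
\begin{proof}
Since $\eta_k\to0$, the number $N:=N(\varepsilon)$ is finite. We consider nonempty intervals of integers $J\subset[K,N-2]$. From $k=\min J$ to $k=\max J+1$, the sequence $E_k(W_J)$ is nonincreasing and lies between $\varepsilon$ and $E_K(\bR^n)$. For small $\varepsilon$, it follows that
\begin{equation}\label{budget}
\log E_k(W_J)\mbox{ decreases by at most }2\ell\mbox{ over this range}.
\end{equation}
We call $\dim W_J-\dim W_*\in\{0,\ldots,d\}$ the rank of $J$. Let $N_r$ be the largest cardinality of such an interval of rank at most $r$, with $N_r:=0$ if there is none. In particular, $N_{-1}=0$ and $N\leq K+1+N_d$.

Let $J$ have rank at most $r$. We cut it into blocks of $N_{r-1}+3$ consecutive indices and a shorter remainder. A block without its two endpoints has more than $N_{r-1}$ elements. It therefore has rank $r$ and spans $W_J$. By Lemma \ref{lem_block} and \eqref{budget}, there are at most $C\ell$ blocks. Hence
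\begin{equation}\label{rank_recursion}
N_r\leq C\ell\,(N_{r-1}+3),\qquad 0\leq r\leq d.
\end{equation}
In particular, $N_0\leq C\ell$, which settles the case $d=0$.

Now let $J$ have rank one, and call $k\in J$ a contact if $W_k=W_J$. At the other indices of $J$ we have $W_k=W_*$, so each run of such indices has length at most $N_0$. By Lemma \ref{lem_block}, a contact $k$ that is not an endpoint of $J$ satisfies $E_{k+2}(W_J)\leq qE_{k-1}(W_J)$. Thus there are at most $C\ell$ contacts. By Lemma \ref{lem_gap}, a gap longer than $\sqrt\ell$ between consecutive contacts multiplies the energy by at most $C/\ell$. By \eqref{budget}, there are at most $C\ell/\log\ell$ such gaps. Adding up the short gaps, the long gaps and the two ends of $J$, we obtain
\[
N_1\leq C\ell\sqrt\ell+\frac{C\ell}{\log\ell}(N_0+1)+2N_0+1\leq\frac{C\ell^2}{\log\ell}.
\]
The theorem follows from \eqref{rank_recursion} for $r=2,\ldots,d$.
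\end{proof}

It remains to verify Damping-Condition for the two schemes.

\begin{proposition}\label{prop_schemes}
Schemes \eqref{Nesterov} and \eqref{GN} satisfy Damping-Condition. For \eqref{GN} with $\omega<1$, we have $\log(1/\pi_k)=(1+o(1))\frac{k^{1-\omega}}{a(1-\omega)}$. In the other cases, $\log(1/\pi_k)=O(\log k)$.
\end{proposition}
\begin{proof}
The number $1-\theta_k=(1+t_k-t_{k-1})/t_k$ is positive for large $k$. It is asymptotic to $1/(ak^\omega)$ if $\omega<1$, to $(1+1/a)/k$ if $\omega=1$, and to $3/k$ for \eqref{Nesterov}. This gives Item $(i)$ and, by summation, the estimates for $\log(1/\pi_k)$. For large $k$, we have $\pi_{k-1}=t_{k-1}\pi_{k-1}-t_k\pi_k$ and $t_k\pi_k>0$. Item $(ii)$ follows by telescoping.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
Item $(i)$ follows from Theorem \ref{thm_upper_general} and Proposition \ref{prop_schemes}. Item $(ii)$ follows from the bound $\eta_{k+1}\leq C\pi_k^2$ in Proposition \ref{prop_energy} and the asymptotic formula for $\log(1/\pi_k)$.
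\end{proof}

\section{Lower bound for smoothed hinge loss L1-SVM model}\label{sec_lower}
In this section, we show that Theorem \ref{thm_upper} is attained with $d=1$ on the model considered in \cite{LLZ}. We use the linear kernel. Given samples $X_1,\ldots,X_9\in\bR^3$, labels $Y_i\in\{-1,1\}$ and $\lambda>0$, the unknown is $w=(\alpha_1,\ldots,\alpha_9,\alpha_0)$, where $\alpha_0$ is the bias. The SHL-$\ell_1$-SVM model is \eqref{model} with
\begin{equation}\label{SVM}
f(w)=\sum_{i=1}^9\big(1-(Bw)_i\big)_+^2,\quad g(w)=\lambda\sum_{j=1}^9|\alpha_j|,\quad (Bw)_i:=Y_i\Big(\sum_{j=1}^9\alpha_j\langle X_j,X_i\rangle+\alpha_0\Big).
\end{equation}
This model is PLQ. We call $(Bw)_i$ the $i$th margin. As in \cite{LLZ}, we take $L=2\|B\|_2^2$ and $\beta=1/L$, and we denote the iterates by $w^k$. Our main theorem is the following.

\begin{theorem}\label{thm_lower}
Let $\{\theta_k\}$ be given by \eqref{Nesterov} or \eqref{GN}. There exist an instance of \eqref{SVM} whose set of minimizers is a segment, and initial vectors $w^0=w^1$, such that AFBA with $\beta=1/(2\|B\|_2^2)$ satisfies, as $\varepsilon\to0$,
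\begin{itemize}
\item[$(i)$] $c\,\ell^2/\log\ell\leq N(\varepsilon)\leq C\ell^2/\log\ell$ for \eqref{Nesterov}, and for \eqref{GN} with $\omega\geq\frac12$,
\item[$(ii)$] $N(\varepsilon)=(1+o(1))\big(\frac{a(1-\omega)}{2}\ell\big)^{1/(1-\omega)}$ for \eqref{GN} with $\omega<\frac12$.
\end{itemize}
\end{theorem}

We defer the proof until we have built a slow orbit for a reduced model in $\bR^3$ and embedded that model in \eqref{SVM}. The mechanism is as follows. The iterates coast along the segment toward one endpoint. There a hinge term and the $\ell_1$ term act together and return the iterate to a point alongside the segment, almost at rest but still drifting toward the same endpoint. The time $m$ until the next collision can be prescribed. Apart from the damping, each such cycle divides the speed by at most a multiple of $m$. Each collision also excites a transverse oscillation, which loses at most a factor $2^m$ before the next one. Over $k$ iterations these losses have logarithms of order $(k/m)\log m$ and $m$, which balance at $m=\sqrt{k\log k}$.

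We now define the reduced model. Let $\kappa,\nu\in(0,1)$ and $\rho,H>0$. For $x\in\bR^3$, put
\[
e:=(1,1,0),\qquad r:=\big(\tfrac14,\tfrac9{10},\rho\big),\qquad p(x):=\tfrac12(x_1+x_2),\qquad\xi(x):=x-p(x)e,
\]
\[
f_H(x):=\tfrac\kappa2\|\xi(x)\|^2+\tfrac12\big(-\langle r,x\rangle\big)_+^2+\nu\big(p(x)-H\big)_+^2.
\]
With $\mathcal P(x):=((x_1)_+,x_2,x_3)$, the forward-backward operator for minimizing $f_H$ subject to $x_1\geq0$ is
\[
T_Hx:=\mathcal P\Big(x-\kappa\xi(x)+\big(-\langle r,x\rangle\big)_+r-\nu\big(p(x)-H\big)_+e\Big).
\]
The term containing $H$ serves only to set the iterates in motion. Omitting it gives a positively homogeneous operator $T_\infty$. For a sequence $\{x^k\}\subset\bR^3$, we write $p_k:=p(x^k)$ and $\xi^k:=\xi(x^k)$.

We say that step $k$ of iteration \eqref{alg} with operator $T_\infty$ is \emph{free} if both $\langle r,y^k\rangle$ and the first coordinate of $y^k-\kappa\xi(y^k)$ are positive. We shall take $\rho$ so small that $\|r\|\leq1$. Then $p(y^k)>\|\xi(y^k)\|$ is sufficient for step $k$ to be free. A free step is given by the \emph{free recursion}
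\begin{equation}\label{free}
p_{k+1}=p_k+\theta_k(p_k-p_{k-1}),\qquad\xi^{k+1}=(1-\kappa)\big(\xi^k+\theta_k(\xi^k-\xi^{k-1})\big).
\end{equation}
Expanding the squares and the cross product, we find that \eqref{free} implies
\begin{align}
\kappa\|\xi^{k+1}\|^2+(1-\kappa)\|\xi^{k+1}-\xi^k\|^2&=(1-\kappa)\big[\kappa\|\xi^k\|^2+(1-\kappa)\theta_k^2\|\xi^k-\xi^{k-1}\|^2\big],\label{transverse_energy}\\
\xi^{k+1}\times\xi^k&=(1-\kappa)\theta_k\,\xi^k\times\xi^{k-1}.\label{cross}
\end{align}
Identity \eqref{transverse_energy} also holds for each coordinate separately. Identity \eqref{cross} will keep every iterate away from the segment.

The next lemma exhibits a collision that stops the motion along $e$ exactly.

\begin{lemma}\label{lem_reference}
Let $\kappa$ and $\rho^2/\sqrt\kappa$ be sufficiently small. For $\varphi\in[\frac35,\frac23]$, let $\{\bar x^k\}$ be generated by \eqref{alg} for $k\geq0$, with operator $T_\infty$ and $\theta_k\equiv1$, from $\bar x^{-1}=(2-\varphi)e$ and $\bar x^0=(1-\varphi)e$. Then there exist $\varphi_*\in(\frac35,\frac23)$ and $c_0>0$ such that
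\begin{itemize}
\item[$(i)$] $\bar p_1-\bar p_2=c_0(\varphi-\varphi_*)$,
\item[$(ii)$] for $\varphi=\varphi_*$, we have $D:=\bar p_2\in(0,\frac12)$ and $\bar\xi^2\times\bar\xi^1\neq0$, and every step $k\geq2$ is free.
\end{itemize}
\end{lemma}
\begin{proof}
All limits in this proof are taken as $\kappa,\rho\to0$. We have $\langle r,e\rangle=\frac{23}{20}$, and hence
\[
z:=T_\infty(-e)=\mathcal P\big(-e+\tfrac{23}{20}r\big)=\big(0,\tfrac7{200},\tfrac{23}{20}\rho\big).
\]
Thus $\bar x^1=\varphi z$ and $\bar y^1=2\varphi z-(1-\varphi)e$. At $\kappa=\rho=0$,
\[
-\langle r,\bar y^1\rangle=\tfrac{23}{20}(1-\varphi)-\tfrac{63}{1000}\varphi>0,
\]
and the first coordinate of the argument of $\mathcal P$ at step $1$ is at most $-\frac{57}{80}(1-\varphi)<0$. These signs persist for small $\kappa$ and $\rho$. Hence, at both $-e$ and $\bar y^1$, the operator $T_\infty$ agrees with the linear map $\mathcal A$ obtained from $y\mapsto y-\kappa\xi(y)-\langle r,y\rangle r$ by setting the first coordinate to zero. It follows that $\bar x^2=2\varphi\mathcal Az+(1-\varphi)z$, that is,
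\[
\bar x^2-\bar x^1=\big(0,\ (1-2\varphi c_2)z_2,\ (1-2\varphi c_3)z_3\big),
\]
where
\[
c_2:=\frac\kappa2+\frac{9\langle r,z\rangle}{10z_2}\to\frac{81}{100},\qquad c_3:=\kappa+\frac{20}{23}\langle r,z\rangle\to\frac{63}{2300}.
\]
Item $(i)$ holds with $c_0=c_2z_2$ and $\varphi_*=1/(2c_2)\to\frac{50}{81}$.

Let $\varphi=\varphi_*$. Then $\bar p_1=\bar p_2=D=\frac12\varphi_*z_2\to\frac7{648}$, and
\[
\bar\xi^1=(-D,D,\varphi_*z_3),\qquad\bar\xi^2-\bar\xi^1=\big(0,0,(1-c_3/c_2)z_3\big)\neq0.
\]
Hence $\bar\xi^2\times\bar\xi^1\neq0$. Continue the sequence by \eqref{free}. Then $\bar p_k=D$ for all $k\geq1$. The third coordinates of $\bar\xi^2$ and $\bar\xi^2-\bar\xi^1$ have modulus at most $2\rho$. Applying \eqref{transverse_energy} to each coordinate, we get for $k\geq2$
\[
|\bar\xi_1^{k+1}|=|\bar\xi_2^{k+1}|\leq\sqrt{1-\kappa}\,D,\qquad|\bar\xi_3^{k+1}|\leq2\rho/\sqrt\kappa.
\]
The first coordinate of $\bar y^k-\kappa\xi(\bar y^k)$ is therefore $D+\bar\xi_1^{k+1}>0$. Since $\xi(\bar y^k)=\bar\xi^{k+1}/(1-\kappa)$ and $\bar\xi_1^{k+1}=-\bar\xi_2^{k+1}$, we also have
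\[
\langle r,\bar y^k\rangle\geq\frac{23}{20}D-\frac1{1-\kappa}\Big(\frac{13}{20}D+\frac{2\rho^2}{\sqrt\kappa}\Big)>0.
\]
Thus all these steps are free, and the continued sequence is the true orbit.
\end{proof}

To perturb this collision, we define the \emph{speed} and, when the speed is positive, the \emph{phase} at time $k$ by
\[
V_k:=\theta_k(p_{k-1}-p_k),\qquad\varphi_k:=1-p_k/V_k.
\]
Then $p_k=(1-\varphi_k)V_k$ and $p(y^k)=-\varphi_kV_k$. Let $\Phi$ be an interval and $\delta>0$. Consider a family of pairs $(x^{k-1},x^k)$ that depends continuously on a parameter in a compact interval $\mathcal J$. We call the family \emph{sweeping at time $k$} if
\[
V_k>0\ \mbox{ and }\ \|\xi^k\|+\|\xi^{k-1}\|\leq\delta V_k\ \mbox{ on }\mathcal J,\qquad\varphi_k(\mathcal J)=\Phi.
\]

\begin{lemma}\label{lem_flight}
Suppose that Item $(i)$ of Damping-Condition holds, and let $\kappa\leq\frac14$ and $\rho$ be as in Lemma \ref{lem_reference}. There exist an interval $\Phi=[\varphi_*-\Delta,\varphi_*+\Delta]\subset[\frac35,\frac23]$ and positive constants $\delta,K_1,m_0,c,C$, depending only on $\kappa$, $\rho$ and $\{\theta_k\}$, with the following property. Let a family be sweeping at time $k\geq K_1$, continue it by \eqref{alg} with operator $T_\infty$, and let $m\geq m_0$ be an integer. Then its restriction to some compact subinterval is sweeping at time $k+m$ and satisfies
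\begin{itemize}
\item[$(i)$] $\dfrac cm\,\dfrac{\pi_{k+m}}{\pi_k}V_k\leq V_{k+m}\leq V_k$,
\item[$(ii)$] $\|y^j\|\leq CV_k$ for $k\leq j<k+m$,
\item[$(iii)$] $\|\xi^j\|\geq c\,2^{-(j-k)}V_k$ for $k<j\leq k+m$.
\end{itemize}
\end{lemma}
\begin{proof}
By homogeneity, we may divide each orbit by its speed and assume that $V_k=1$. The pair $(x^{k+1},x^{k+2})$ is then a continuous function of $(\varphi_k,\xi^k,\xi^{k-1},\theta_k,\theta_{k+1})$. At $(\varphi,0,0,1,1)$ it is the pair $(\bar x^1,\bar x^2)$ of Lemma \ref{lem_reference}. Let $\vartheta:=(1-\kappa)^{1/4}$. For small $\Delta,\delta$ and large $K_1$, we therefore have
\begin{equation}\label{after_collision}
\tfrac12D\leq p_{k+2}\leq2D,\qquad\|\xi^{k+2}\times\xi^{k+1}\|\geq c,\qquad\vartheta\leq\theta_j\leq1\ \mbox{ for }j\geq k,
\end{equation}
and $y^k,y^{k+1},x^{k+1},x^{k+2}$ are bounded by a constant. Below we decrease $\Delta,\delta$ and increase $K_1$, which does not affect these constants.

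We continue $(x^{k+1},x^{k+2})$ by the free recursion, and shall verify that this gives the true orbit up to time $k+m$ on the subinterval to be selected. By \eqref{transverse_energy},
\begin{equation}\label{transverse_decay}
\|\xi^j\|+\|\xi^{j-1}\|+\|\xi(y^j)\|\leq C\vartheta^{2(j-k)},\qquad j\geq k+2.
\end{equation}
Let $U:=p_{k+1}-p_{k+2}$ and $P_j:=\theta_{k+2}\cdots\theta_j$. Then $V_j=p_j-p_{j+1}=UP_j$ for $j\geq k+2$. Hence, for $\varphi\in\Phi$, the speed at time $k+m$ is positive and the phase equals $\varphi$ exactly when
\begin{equation}\label{target}
\frac U{p_{k+2}}=\frac1{\Sigma(\varphi)},\qquad\Sigma(\varphi):=\sum_{i=k+2}^{k+m-1}P_i+(1-\varphi)P_{k+m}.
\end{equation}
Suppose that \eqref{target} holds for some $\varphi\in\Phi$, with $m\geq3$. Since $P_{k+m}\leq\Sigma(\varphi)\leq m$, we have
\begin{equation}\label{new_speed}
\frac D{2m}\vartheta^m\leq\frac D{2m}P_{k+m}\leq V_{k+m}\leq2D<1.
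\end{equation}
Let $k+2\leq j<k+m$. The terms of $\Sigma(\varphi)$ with $i\leq j$ add up to at most $j-k-1$. The remaining terms add up to at least $\frac13P_{j+1}\geq\frac13\vartheta^{j-k}$, and their share of $\Sigma(\varphi)$ equals $p_{j+1}/p_{k+2}$. Therefore
\begin{equation}\label{clearance}
\frac{D\vartheta^{j-k}}{6(j-k)}\leq p_{j+1}=p(y^j)\leq2D.
\end{equation}

We now fix the constants in the following order.

First, choose $m_1\geq3$ such that the lower bound in \eqref{clearance} exceeds the upper bound in \eqref{transverse_decay} whenever $j-k\geq m_1$. Under \eqref{target}, the steps $k+m_1\leq j<k+m$ then satisfy the conditions for being free.

Second, decrease $\Delta,\delta$ and increase $K_1$ so that the steps $k+2\leq j<k+m_1$ are free. This is possible by continuity, since it requires finitely many strict inequalities, all of which hold for the orbit in Item $(ii)$ of Lemma \ref{lem_reference}.

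Third, keep $\Delta$ fixed. By Item $(i)$ of Lemma \ref{lem_reference}, we can decrease $\delta$ and increase $K_1$ so that $U<0$ when $\varphi_k=\varphi_*-\Delta$, and $U/p_{k+2}\geq c_1$ when $\varphi_k=\varphi_*+\Delta$, for a constant $c_1>0$.

Fourth, choose $m_0>\max\{m_1,2+1/c_1\}$ so large that \eqref{transverse_decay} and \eqref{new_speed} imply $\|\xi^{k+m}\|+\|\xi^{k+m-1}\|\leq\delta V_{k+m}$ for all $m\geq m_0$. The first $m_0-2$ terms of $\Sigma(\varphi)$ tend to one as $k\to\infty$. We can thus increase $K_1$ so that $\Sigma(\varphi)>1/c_1$ for all $m\geq m_0$.

The range of the continuous function $U/p_{k+2}$ on $\mathcal J$ contains $[0,c_1]$. Hence this function maps some compact subinterval exactly onto $\{1/\Sigma(\varphi):\varphi\in\Phi\}$. On that subinterval, the steps $k+2,\ldots,k+m-1$ are free, and the family is sweeping at time $k+m$.

Item $(i)$ follows from \eqref{new_speed} and $P_{k+m}\geq\pi_{k+m}/\pi_k$. Item $(ii)$ follows from \eqref{transverse_decay} and \eqref{clearance}. Finally, $(1-\kappa)\vartheta\geq\frac12$, so \eqref{cross} and \eqref{after_collision} give $\|\xi^j\times\xi^{j-1}\|\geq c\,2^{-(j-k)}$ for $k+2\leq j\leq k+m$. Both factors are bounded by \eqref{transverse_decay}, which proves Item $(iii)$.
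\end{proof}

Lemma \ref{lem_flight} lets us prescribe all the waiting times by nested intervals, just as one prescribes the digits of a continued fraction. We still have to produce the first sweeping family from initial vectors at rest. Let $\psi(k):=\sqrt{k\log k}$.

\begin{proposition}\label{prop_orbit}
Suppose that Item $(i)$ of Damping-Condition holds. Let $\nu$, $\kappa$ and $\rho^2/\sqrt\kappa$ be sufficiently small, and let $\kappa$ lie outside a certain countable set, where both requirements depend only on $\{\theta_k\}$. Then there exists $\Lambda\geq2$, depending only on $\nu$ and $\{\theta_k\}$, with the following property. For every $H>0$ there exist $x^0=x^1$ and $c>0$ such that iteration \eqref{alg} with operator $T_H$ satisfies, for all $k\geq1$,
\begin{itemize}
\item[$(i)$] $\|y^k\|\leq\Lambda H$, and either $y_3^k=0$ or $\|y^k\|\leq H/2$,
\item[$(ii)$] $\|\xi^k\|\geq c\,\pi_k\exp(-4\psi(k))$.
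\end{itemize}
\end{proposition}
\begin{proof}
By scaling, we may assume that $H=1$. Define scalar sequences by $q_0=q_1=\zeta_0=\zeta_1=1$ and
\[
\hat q_k:=q_k+\theta_k(q_k-q_{k-1}),\quad q_{k+1}:=\hat q_k-\nu(\hat q_k)_+,\quad\zeta_{k+1}:=(1-\kappa)\big(\zeta_k+\theta_k(\zeta_k-\zeta_{k-1})\big).
\]
Each $\zeta_k$ is a polynomial in $\kappa$ that equals one at $\kappa=0$. We exclude the roots of these polynomials, so that $\zeta_k\neq0$ for all $k$. We take $\nu$ so small that $\hat q_k>0$ for $k\leq K_0$.

We claim that $\hat q_j\leq0$ for some $j$. Otherwise the ratios $\varrho_k:=q_k/q_{k-1}$ are all positive, and for $k\geq K_0$,
\[
\varrho_k-\varrho_{k+1}=\varrho_k+\frac{(1-\nu)\theta_k}{\varrho_k}-(1-\nu)(1+\theta_k)\geq2\sqrt{(1-\nu)\theta_k}-(1-\nu)(1+\theta_k).
\]
The right-hand side has a positive limit, so $\varrho_k\to-\infty$, which is a contradiction. Let $j>K_0$ be the first index with $\hat q_j\leq0$. Then $q_{j+1}\leq0<q_j$. For $k\geq j$ we have $q_{k+1}=\hat q_k$, and the decrements $q_k-q_{k+1}$ are positive and nonincreasing.

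For $\tau>0$ and $\sigma\geq0$, take $x^0=x^1=(1+\tau)e+\sigma(1,-1,0)$. As long as neither $\mathcal P$ nor the term containing $r$ acts, the orbit is
\begin{equation}\label{launch}
p_k=1+\tau q_k,\qquad\xi^k=\sigma\zeta_k(1,-1,0).
\end{equation}
Let $k_1\geq j+2$ and $\Delta q:=q_{k_1}-q_{k_1+1}$. For \eqref{launch}, the phase at time $k_1$ equals $\varphi$ exactly when
\[
\tau=\frac1{|q_{k_1}|+(1-\varphi)\Delta q}.
\]
Let $\mathcal J_1$ be the interval of these values for $\varphi\in\Phi$. On $\mathcal J_1$, we have
\[
\tau\leq\frac1{|q_{j+2}|},\qquad 0<V_{k_1}=\tau\Delta q\leq\frac1{k_1-j-1}.
\]
Moreover, both $p(y^k)$ and $p_{k+1}$ are at least $p_{k_1}>0$ for $k<k_1$. By compactness, once $k_1$ is fixed we can choose $\sigma>0$ so small that \eqref{launch} is the true orbit up to time $k_1$, the family is sweeping at time $k_1$, and
\[
\|y^k\|\leq\Lambda:=2+\frac{2\max_{i<j}\hat q_i}{|q_{j+2}|}\quad\mbox{for }k<k_1.
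\]
For these $k$ we also have $y_3^k=0$.

Let $m_i:=\lceil\psi(k_i)\rceil$ and $k_{i+1}:=k_i+m_i$. With the constants of Lemma \ref{lem_flight}, we fix $k_1\geq K_1$ so large that
\[
CV_{k_1}\leq\tfrac12,\qquad m_0\leq m_i\leq ck_i,\qquad\psi(k_{i+1})\leq2\psi(k_i)\qquad\mbox{for all }i.
\]
Continue the family from time $k_1$ with $T_\infty$. Repeated use of Lemma \ref{lem_flight} gives nested compact intervals $\mathcal J_1\supset\mathcal J_2\supset\cdots$, and we take $\tau$ in their intersection. The speeds $V_{k_i}$ are nonincreasing, so $\|y^k\|\leq\frac12$ for all $k\geq k_1$. On this ball, $T_\infty$ agrees with $T_H$. We have thus obtained an orbit of $T_H$ that satisfies Item $(i)$.

To prove Item $(ii)$, note that $\psi(k_{i+1})^2-\psi(k_i)^2\geq\psi(k_i)\log k_i$. Hence $\log k_i\leq3(\psi(k_{i+1})-\psi(k_i))$. Item $(i)$ of Lemma \ref{lem_flight} now gives
\[
\frac{V_{k_i}}{\pi_{k_i}}\geq\frac{V_{k_1}}{\pi_{k_1}}\prod_{l<i}\frac1{k_l}\geq V_{k_1}\exp(-3\psi(k_i)).
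\]
Since $2^{-m_i}\geq\frac12\exp(-\psi(k_i))$, Item $(iii)$ of that lemma yields the desired bound for $k_i<k\leq k_{i+1}$. For $k\leq k_1$ we have $\xi^k\neq0$ by \eqref{launch}, so it suffices to decrease $c$.
\end{proof}

We next embed the reduced model in \eqref{SVM}. This gives a lower bound for a much wider class of schemes than that in Theorem \ref{thm_lower}.

\begin{theorem}\label{thm_lower_general}
Suppose that $\{\theta_k\}$ satisfies Item $(i)$ of Damping-Condition. There exist an instance of \eqref{SVM} whose set of minimizers is a segment, initial vectors $w^0=w^1$ and $c>0$ such that AFBA with $\beta=1/(2\|B\|_2^2)$ satisfies
\[
F(w^k)-\min F\geq c\,\pi_k^2\exp\big(-8\sqrt{k\log k}\big)\quad\mbox{for all }k\geq1.
\]
\end{theorem}
\begin{proof}
We first define the instance. Let $R$ be a large real number, $H\in(0,\frac12R^{-2}]$ and $\gamma\in[\frac12,1]$. All estimates as $R\to\infty$ will be uniform in $H$ and $\gamma$. Set
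\[
M:=R^3,\quad s:=R^{-2}+2H,\quad\lambda:=4(1-s),\quad A:=\frac{\sqrt2-1+s}2,\quad\chi:=\frac{\frac9{10}s+M^{-1}}{A}=O(R^{-2}).
\]
For large $R$, the matrix
\[
\Gamma:=\begin{bmatrix}1/4&1/4&0\\1/4&9/10&\chi\\0&\chi&\gamma\end{bmatrix}
\]
is positive definite with a uniformly bounded inverse. Let $X_1,X_2,X_3$ be a basis of $\bR^3$ with Gram matrix $M\Gamma$. Let $X_4$, $X_6$ and $X_8$ be the vectors whose inner products with this basis are
\[
(1,-1,0),\qquad(0,0,\sqrt2),\qquad-R^2(1,1,0),
\]
respectively. Put $X_5:=-X_4$, $X_7:=-X_6$ and $X_9:=-X_8$. Samples $1,5,7,9$ have label $-1$, and the others have label $1$.

The coordinates of $X_4,\ldots,X_9$ in the basis are $O(R^{-1})$. Hence all entries of $B/M$ outside the leading $3\times3$ block are $O(R^{-1})$. That block equals $\Gamma$ up to the signs of its rows. The leading $2\times2$ block of $\Gamma$ has norm less than one, since $\frac34\cdot\frac1{10}>\frac1{16}$. For large $R$, we therefore have $\|B\|_2<M$ at $\gamma=\frac12$, while $\|B\|_2\geq M$ at $\gamma=1$. We choose $\gamma$ so that $\|B\|_2=M$. Then $\beta=1/(2M^2)$.

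We next compute $T$ near a minimizer. On the subspace $\mathcal V:=\{w:\alpha_4=\cdots=\alpha_9=0\}$, the margins are
\begin{align*}
(Bw)_1&=-\tfrac M4(\alpha_1+\alpha_2)-\alpha_0,&(Bw)_{4,5}&=\alpha_1-\alpha_2\pm\alpha_0,\\
(Bw)_2&=M\big(\tfrac14\alpha_1+\tfrac9{10}\alpha_2+\chi\alpha_3\big)+\alpha_0,&(Bw)_{6,7}&=\sqrt2\,\alpha_3\pm\alpha_0,\\
(Bw)_3&=M(\chi\alpha_2+\gamma\alpha_3)+\alpha_0,&(Bw)_{8,9}&=-R^2(\alpha_1+\alpha_2)\pm\alpha_0.
\end{align*}
Let $w^*\in\mathcal V$ be given by $(\alpha_1,\alpha_2,\alpha_3,\alpha_0)=(0,-s,A,0)$. For large $R$, margins $1$ and $3$ exceed $2$ at $w^*$, and margins $4,\ldots,7$ are below $\frac12$. Margin $2$ equals one, and margins $8$ and $9$ exceed one. On $\mathcal V$ near $w^*$, expanding the squares gives
\begin{equation}\label{local_f}
f(w)=\mathrm{const}-\lambda(\alpha_1-\alpha_2+\alpha_3)+Q(w)+\sum_{i\in\{2,8,9\}}\big(1-(Bw)_i\big)_+^2,
\end{equation}
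where
\[
Q(w):=2(\alpha_1-\alpha_2-s)^2+4(\alpha_3-A)^2+4\alpha_0^2.
\]
For $1\leq j\leq9$, the derivative $\partial f/\partial\alpha_j$ is the inner product of $X_j$ with a vector that does not depend on $j$. At $w^*$ it has modulus $\lambda$ for $j\leq3$, and hence it is $O(R^{-1})$ for $j\geq4$. Consequently,
\begin{equation}\label{inactive}
|\partial f/\partial\alpha_j|<\lambda\quad\mbox{near }w^*,\qquad j=4,\ldots,9.
\end{equation}
Here and below, ``near'' refers to a ball whose radius depends only on $R$. This is possible because $\|B\|_2=M$ and $s\geq R^{-2}$.

Put $\kappa:=4R^{-6}$, $\nu:=4R^{-2}$ and $\rho:=(\chi^2+M^{-2})^{1/2}$. Define an affine isometry $\iota:\bR^3\to\mathcal V$ by
\[
\alpha_1=x_1,\qquad\alpha_2=-s+x_2,\qquad\alpha_3=A+\frac\chi\rho x_3,\qquad\alpha_0=\frac{x_3}{M\rho}.
\]
At $w=\iota(x)$, we have
\[
Q(w)=4\|\xi(x)\|^2,\qquad1-(Bw)_2=-M\langle r,x\rangle,\qquad1-(Bw)_{8,9}=2R^2(p(x)-H)\mp\alpha_0.
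\]
We claim that, for $x$ near the origin,
\begin{equation}\label{conjugacy}
T\iota(x)=\iota(T_Hx)\qquad\mbox{if }x_3=0\mbox{ or }\|x\|\leq H/2.
\end{equation}
By \eqref{inactive}, soft thresholding keeps $\alpha_4,\ldots,\alpha_9$ at zero, so it suffices to consider gradients within $\mathcal V$. The gradients of $Q$ and of $(Bw)_2$ at $\iota(x)$ are parallel to the range of $\iota$. If $\|x\|\leq H/2$, margins $8$ and $9$ exceed one and $p(x)<H$. If $x_3=0$, the two corresponding losses are equal and their derivatives with respect to $\alpha_0$ cancel. In both cases, \eqref{local_f} shows that the forward step within $\mathcal V$ produces $\iota(x-\nabla f_H(x))$, shifted by $\beta\lambda(1,-1,1)$ in the coordinates $(\alpha_1,\alpha_2,\alpha_3)$. Near $w^*$ we have $\alpha_2<0<\alpha_3$, so soft thresholding at level $\beta\lambda$ removes the shift in these two coordinates. In the first coordinate, it maps $t+\beta\lambda$ to $t_+$ whenever $t\geq-2\beta\lambda$. This proves \eqref{conjugacy}.

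We now choose the parameters. Since $\rho^2/\sqrt\kappa=O(R^{-1})$, we can fix $R$ so that Proposition \ref{prop_orbit} applies for every $H\in(0,\frac12R^{-2}]$. This also fixes $\nu$ and $\Lambda$. We then take $H$ so small that all the local statements above hold within distance $\Lambda H$. Let $\{x^k\}$ be the orbit from Proposition \ref{prop_orbit}. By Item $(i)$ of that proposition and \eqref{conjugacy}, the sequence $w^k:=\iota(x^k)$ is generated by AFBA for model \eqref{SVM}.

By \eqref{conjugacy}, the points $\iota(te)$ with $0\leq t\leq H$ are minimizers. By \eqref{local_f},
\begin{equation}\label{growth}
F(w)-F(w^*)\geq Q(w)\quad\mbox{for }w\in\mathcal V\mbox{ near }w^*.
\end{equation}
Every minimizer near $w^*$ lies in $\mathcal V$ by \eqref{inactive}, and hence on the line $\{w\in\mathcal V:Q(w)=0\}$. By convexity, all minimizers lie on this line. Since $g$ is coercive along the line, they form a segment.

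Finally, $x^1=y^1$ and $T$ is nonexpansive, so $\|w^k-w^*\|\leq\Lambda H$ for all $k\geq1$. Thus \eqref{growth} gives $F(w^k)-\min F\geq4\|\xi^k\|^2$. The result follows from Item $(ii)$ of Proposition \ref{prop_orbit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
By Proposition \ref{prop_schemes}, Theorem \ref{thm_lower_general} applies. For the resulting orbit, $N:=N(\varepsilon)$ tends to infinity as $\varepsilon\to0$, and
\[
\ell\leq2\log(1/\pi_N)+8\sqrt{N\log N}+C.
\]
In the cases of Item $(i)$, the right-hand side is $O(\sqrt{N\log N})$, so $N\geq c\,\ell^2/\log\ell$. For $\omega<\frac12$, it equals $(1+o(1))\frac{2N^{1-\omega}}{a(1-\omega)}$, which gives the lower bound in Item $(ii)$. Since $d=1$, the matching upper bounds follow from Theorem \ref{thm_upper}.
\end{proof}

We close this section with two remarks on the meaning of $N(\varepsilon)$.

\begin{remark}
Theorems \ref{thm_upper} and \ref{thm_lower} remain true if $N(\varepsilon)$ is defined by the computable test $\|Tx^k-x^k\|^2\leq\varepsilon$. The upper bounds follow from the descent inequality $\|Tx^k-x^k\|^2\leq2\beta\eta_k$. For the constructed orbit, Lemma \ref{lem_structure} gives $\|Tw^k-w^k\|\geq c\,\dist(w^k,S)\geq c\|\xi^k\|$.
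\end{remark}

\begin{remark}
The error need not stay below $\varepsilon$ after time $N(\varepsilon)$. The proof of Proposition \ref{prop_orbit} also produces an orbit with collision times $k_{i+1}=k_i^2$. For FISTA and for $\omega=1$, Lemma \ref{lem_flight} then gives $\eta_{k_i+1}\geq k_i^{-C}$. Thus Item $(i)$ of Theorem \ref{thm_upper} has no counterpart for the last iterate.
\end{remark}

\section{Conclusion}\label{sec_conclusion}
On every solvable convex PLQ model, AFBA with the GN or the Nesterov scheme and step size at most $1/L$ first reaches accuracy $\varepsilon$ after polylogarithmically many iterations. An SHL-$\ell_1$-SVM instance, run with step size $1/L$, shows how far the rates of \cite{LLZ} can be improved on such models. For $\omega<\frac12$, the worst-case count is asymptotic to $(a(1-\omega)\ell/2)^{1/(1-\omega)}$. For $\omega\geq\frac12$ and for FISTA, its order is $\ell^2/\log\ell$ when the minimizers form a segment.

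These are asymptotic worst-case statements. The instance is degenerate and the initial vector is specially chosen, so they do not conflict with the experiments in \cite{LLZ}. For FISTA and for $\omega\geq\frac12$, we have not determined the exact order when $d\geq2$. In particular, we do not know whether the exponent of $\ell$ for FISTA must grow with $d$.

\begin{thebibliography}{99}
\bibitem{AC} H. Attouch and A. Cabot, \emph{Convergence rates of inertial forward-backward algorithms}, SIAM J. Optim., 28 (2018), pp. 849--874.
\bibitem{AP} H. Attouch and J. Peypouquet, \emph{The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$}, SIAM J. Optim., 26 (2016), pp. 1824--1834.
\bibitem{ADLR} J.-F. Aujol, C. Dossal, H. Labarri\`ere, and A. Rondepierre, \emph{Strong convergence of FISTA iterates under H\"olderian and quadratic growth conditions}, arXiv:2407.17063, 2024.
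\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp. 183--202.
\bibitem{BL} H. D. Block and S. A. Levin, \emph{On the boundedness of an iterative procedure for solving a system of linear inequalities}, Proc. Amer. Math. Soc., 26 (1970), pp. 229--235.
\bibitem{CD} A. Chambolle and C. Dossal, \emph{On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''}, J. Optim. Theory Appl., 166 (2015), pp. 968--982.
\bibitem{Hoffman} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263--265.
\bibitem{LSY} B. Li, B. Shi, and Y.-X. Yuan, \emph{Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity}, SIAM J. Optim., 34 (2024).
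\bibitem{LFP} J. Liang, J. Fadili, and G. Peyr\'e, \emph{Activity identification and local linear convergence of forward-backward-type methods}, SIAM J. Optim., 27 (2017), pp. 408--437.
\bibitem{LLZ} Y. Lin, S. Li, and Y. Zhang, \emph{Convergence rate analysis of accelerated forward-backward algorithm with generalized Nesterov momentum scheme}, arXiv:2112.05873, 2021.
\bibitem{LWL} H. Liu, T. Wang, and Z. Liu, \emph{Convergence rate of inertial forward-backward splitting algorithms based on the local error bound condition}, arXiv:2007.07432, 2020.
\bibitem{Nes83} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl., 27 (1983), pp. 372--376.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{TBZ} S. Tao, D. Boley, and S. Zhang, \emph{Local linear convergence of ISTA and FISTA on the LASSO problem}, SIAM J. Optim., 26 (2016), pp. 313--336.
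\bibitem{WCP} B. Wen, X. Chen, and T. K. Pong, \emph{Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems}, SIAM J. Optim., 27 (2017), pp. 124--145.
\bibitem{Yang} Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, and T. Wu, \emph{No universal remainder rate for Chambolle--Dossal acceleration}, arXiv:2609.31557, 2026.
\end{thebibliography}

\end{document}
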